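# The Minimax Efficiency of Energy Discrepancy on Ordinal Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy fits an energy-based model by comparing each observation with $M$ perturbed copies. For ordinal data, Schröder et al. (2024) generate the copies with a heat equation on the path graph. We determine how much any other perturbation can gain. The criterion is asymptotic efficiency relative to maximum likelihood, in the worst case over laws with independent log-concave features and over parameter directions. The perturbation is fixed in advance, and the numbers of levels are powers of two. On a state space $\mathcal X$, put $a=\log M/\log|\mathcal X|\le1$. As $M\to\infty$, the optimal efficiency is $(1+o(1))\,a$ with one perturbation per observation, and $(1+o(1))\,4a/(1+a)^2$ with unlimited redraws. For one feature with $S\ge M$ levels, the heat equation on the path or cycle reaches only order $(M/S)^{2/3}$ at its best time. If the law is merely unimodal, the uniform perturbation is already optimal up to a constant. Finally, among all unbiased estimating functions that use one parallel round of $M$ energy evaluations, the optimal order for one log-concave feature is $\min\{1,M/\log S\}$.

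## 1 Introduction

Many columns of a data table, such as ages and counts, take values in an ordered finite set. An energy-based model $p\propto e^{-U}$ can describe such data, but its likelihood contains a sum over all states. Even pseudo-likelihood needs $S$ energy evaluations per row for a feature with $S$ levels.

Energy discrepancy (ED; Schröder et al., 2023) replaces these sums by $M$ negative samples, drawn without consulting the model. Schröder, Ou, Li and Duncan (2024) develop it for discrete data. They perturb an ordinal feature by a heat equation on the path, and a cyclical feature by one on the cycle. They prove that the exact loss approaches the likelihood loss as the time $t$ grows, and they propose the scalings $t\propto S^2$ and $t\propto S$. This leaves open how close the sampled loss comes to the likelihood, and whether the graph of the data is the right graph for the perturbation.

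We answer both questions for log-concave laws of unknown location and width. Our contributions are as follows. 1) We find the minimax efficiency over all fixed perturbations. The result covers any number of independent features and any number of redraws, and its leading constant is exact as $M\to\infty$. 2) For one feature, we find the order of the efficiency of the heat equation at every $t\ge1$. For fixed $M$ it loses a power of $S$, where the optimum loses a logarithm. We also show that the benefit of structure disappears for unimodal laws. 3) For one feature, we find the optimal order among all unbiased estimating functions with the same parallel budget.

| Method | Worst-case efficiency |
|---|---|
| Path or cycle, $t=t_{\rm base}S$ | $1/S$ |
| Path or cycle, $t=t_{\rm base}S^2$ | $M/S$ |
| Complete graph, best $t$ | $M/S$ |
| Path or cycle, best $t$ | $(M/S)^{2/3}$ |
| Best perturbation | $\log(M+1)/\log S$ |
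| Best one-round estimating function | $\min\{1,M/\log S\}$ |

*Table 1: One log-concave feature, with $S$ a large power of two and $M\le S$. Each entry is both an upper and a lower bound up to constants. In the first two rows the constants depend on $t_{\rm base}$.*

## 2 Preliminaries

Let $\mathcal X=\prod_{k=1}^d\{0,\dots,S_k-1\}$, where each $S_k=2^{n_k}\ge2$. We write $\log$ for the logarithm to base two and set $n=\log|\mathcal X|$. The letters $c,C$ and the symbol $\asymp$ refer to absolute constants. Let $\mathcal L$ be the class of positive product laws on $\mathcal X$ with log-concave factors. These are the laws whose energy is a sum of convex functions of single features.

Given a positive law $p\propto e^{-U}$ and a nonconstant function $f$, consider the model $U_\theta=U+\theta f$ with true parameter $\theta=0$. The direction $f$ is arbitrary and may couple the features. Maximum likelihood has asymptotic variance $1/\operatorname{Var}_pf$.

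A *perturbation* is a symmetric stochastic matrix $q_\omega$, whose index $\omega$ may be drawn at random from a finite set. It depends on neither $p$ nor $f$. For an observation $x$, draw $\omega$ independently of $x$, then $y\sim q_\omega(\cdot|x)$, and then independent negatives $x_1,\dots,x_M\sim q_\omega(\cdot|y)$. The loss is

$$\ln\Big(1+\sum_{j=1}^M e^{U_\theta(x)-U_\theta(x_j)}\Big).\tag{1}$$

This is the loss of Schröder et al. (2024) with the offset $w=1$ used in their experiments.

Let $W$ record $\omega$, $y$ and the unordered multiset $\{x,x_1,\dots,x_M\}$. By symmetry of $q_\omega$, the probability $P(W|x)$ is proportional, as a function of $x$, to the multiplicity of $x$ in the multiset. Hence (1) equals $-\ln p_\theta(x|W)$ up to a term free of $\theta$. Our main impossibility result uses only this structure.

**Definition 1 (List scheme).** An *$M$-list scheme* is a fixed channel $x\mapsto W$ with finitely many outputs, such that each output has $P(W|x)>0$ for at most $M+1$ states $x$. Its loss is $-\ln p_\theta(x|W)$.

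List schemes include ranking noise-contrastive estimation with any fixed noise. When all $S_k\le M+1$, they also include pseudo-likelihood at a random site.

Define an operator on $L^2(p)$ and its quadratic form by

$$Lf(x)=f(x)-\mathbb E\big[\mathbb E(f|W)\,\big|\,x\big],\qquad \mathcal E_p(f)=\langle f,Lf\rangle=\mathbb E\operatorname{Var}(f|W).$$

Then $L$ is self-adjoint and $0\preceq L\preceq I$. At $\theta=0$, the derivative of the loss is $f(x)-\mathbb E(f|W)$. It has variance $\mathcal E_p(f)$ and conditional mean $Lf(x)$ given $x$. The expected second derivative is also $\mathcal E_p(f)$.

Training redraws the negatives in every epoch. We therefore average the loss over $K$ independent draws per observation, where $K=\infty$ means the exact average, and put $\rho=1-1/K$. The loss is smooth and convex in $\theta$. By the sandwich formula for M-estimators (van der Vaart, 1998, Chapter 5), the asymptotic efficiency relative to maximum likelihood is

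$$\operatorname{eff}_K(p,f)=\frac{\mathcal E_p(f)^2}{\operatorname{Var}_pf\,\big[(1-\rho)\mathcal E_p(f)+\rho\|Lf\|^2\big]}.\tag{2}$$

We set it to zero if $\mathcal E_p(f)=0$. The *worst-case efficiency* over a class $\mathcal P$ is $e_K(\mathcal P)=\inf_{p\in\mathcal P}\inf_f\operatorname{eff}_K(p,f)$.

## 3 The Minimax Efficiency

The answer is expressed through the function

$$F_K(a)=\begin{cases}a/(1-\rho+\rho a),&\rho(2-a)\le1,\\ 4\rho a/(1+\rho a)^2,&\rho(2-a)>1,\end{cases}\qquad 0\le a\le1,$$

extended by $F_K(a)=1$ for $a>1$. In particular, $F_1(a)=a$ and $F_\infty(a)=4a/(1+a)^2$ on $[0,1]$. The function is continuous and nondecreasing, $F_K(a)/a$ is nonincreasing, and $a\le F_K(a)\le4a$ on $[0,1]$.

**Theorem 1.** *Let $1\le M\le|\mathcal X|$ and $K\in\{1,2,\dots,\infty\}$.*

*(i) Every $M$-list scheme, and so ED with any perturbation, satisfies*
$$e_K(\mathcal L)\le F_K\Big(\frac{4+\log M}{\log|\mathcal X|}\Big).$$

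*(ii) If $M$ exceeds an absolute constant, there is a perturbation, depending only on $\mathcal X$ and $M$, for which*
$$e_K(\mathcal L)\ge F_K\Big((1-\varepsilon_M)\frac{\log M}{\log|\mathcal X|}\Big),\qquad \varepsilon_M=C\sqrt{\frac{\log\log M}{\log M}}.$$

The minimax efficiency is therefore $(1+O(\varepsilon_M))F_K(\log M/\log|\mathcal X|)$, uniformly in $\mathcal X$ and $K$. Worst-case efficiency $e$ requires $M\ge|\mathcal X|^{e/4}/16$. Unlimited redraws improve the optimum by a factor of at most $4+o(1)$. The proof is in Appendices A.2 and A.3.

### 3.1 A perturbation that attains the bound

The perturbation draws a random partition of $\mathcal X$ and resamples uniformly within the cell of $x$. It is the $t=\infty$ heat kernel of a random disjoint union of cliques.

For feature $k$, a *window* is a pair of integers $0\le h<j\le n_k$, and its width is $j-h$. Its partition is built as follows. Shift the feature by a uniform amount modulo $S_k$ and write the result in binary. Draw a uniformly random subspace of dimension $j-h$ inside the span $\mathbb F_2^j$ of the lowest $j$ bits. The cells are the cosets of this subspace. A cell is thus a sample of density $2^{-h}$ from a *block* of $2^j$ cyclically consecutive levels. It is informative when the width of the law lies well between $2^h$ and $2^j$.

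Set $\nu=\lceil\sqrt{\log M\,\log\log M}\,\rceil$, $v=\lceil3\log\nu\rceil$ and $\nu'=\nu-2v$. Give feature $k$ the windows

$$h_i=\max\{0,\,i\nu'-v\},\qquad j_i=\min\{n_k,\,(i+1)\nu'+v\},\qquad 0\le i<n_k/\nu'.\tag{3}$$

Place the windows of all features end to end around a circle, each with length equal to its width. Select those contained in a uniformly placed arc of length $\log M-\nu$. Within a feature, use one shift and take the cosets of the sum of the selected subspaces. All shifts and subspaces are independent. The cells of $\mathcal X$ are the products of the cells of the features, so each has at most $M2^{-\nu}$ states.

## 4 The Efficiency of the Heat Equation

From now on there is one feature with $S=2^n\ge4$ levels, and $K$ is arbitrary. Let $q_t=e^{tR}$, where $R$ has rate one across each edge of a graph. Log-concavity always refers to the order $0,\dots,S-1$.

**Theorem 2.** *Let $1\le M\le S$. For the path or the cycle and every $t\ge1$,*
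$$e_K(\mathcal L)\asymp\min\Big\{\frac t{S^2},\ \frac{M}{\min\{\sqrt t,S\}}\Big\},$$
*while $e_K(\mathcal L)\le C/S^2$ for $t<1$. For the complete graph, the best $t\in(0,\infty]$ gives $e_K(\mathcal L)\asymp M/S$.*

**Choice of time.** The first term comes from wide laws and the second from narrow ones. They balance at $t\asymp(MS^2)^{2/3}$, where the efficiency has order $(M/S)^{2/3}$. For fixed $M$, the best exponent of $S$ in the time is thus $4/3$, strictly between the linear and quadratic rules.

**Choice of graph.** A different graph does much better. Write $x$ in the Gray code $x\oplus\lfloor x/2\rfloor$, where $\oplus$ is bitwise addition modulo two. Flipping code bits independently is a heat equation on the hypercube.

**Proposition 1.** *If each Gray code bit is flipped with probability $1/(2n)$, then $e_K(\mathcal L)\ge c/\log S$ for every $M\ge1$.*

For bounded $M$ this matches Theorem 1(i). Together with Theorem 1(ii), it gives the minimax order $\log(M+1)/\log S$ for all $1\le M\le S$. Schröder et al. (2024) use Gray codes to produce binary benchmark data. Proposition 1 shows that the code is also a good representation for the perturbation itself.

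**Weaker shape assumptions.** These gains need more than a single mode. Let $\mathcal U$ be the class of positive laws that are first nondecreasing and then nonincreasing.

**Theorem 3.** *Every perturbation satisfies $e_K(\mathcal U)\le F_K((M+1)/S)$. The uniform perturbation $q(y|x)=1/S$ has efficiency at least $F_K(M/(S+M-1))$ for every positive law and every direction.*

For unimodal laws, ignoring the order is therefore optimal up to a constant, and asymptotically optimal when $1\ll M\ll S$. The hard laws are a spike on a flat background. The proofs for this section are in Appendices A.4 to A.7.

## 5 Beyond a Single List of Negatives

A computational advantage of ED is that all its energy evaluations run in parallel. We now keep only this restriction.

A *one-round rule* draws $M$ states from a distribution that depends only on the observation $x$. It reads $U$ and $f$ at these states and at $x$, and returns a number $\psi$, possibly using further randomness. It is *unbiased* if $\mathbb E\psi=0$ and $\mathbb E\psi^2<\infty$ for every convex $U$ and every $f$, where $x\sim p\propto e^{-U}$. Following Godambe (1960), its efficiency is the squared correlation of $\psi$ and $f(x)$, taken as zero if $\psi=0$. The derivative of (1) is such a rule, and its efficiency in this sense is $\operatorname{eff}_1$.

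**Theorem 4.** *For all $M\ge1$, the best worst-case efficiency over $\mathcal L$ of an unbiased one-round rule has order $\min\{1,M/\log S\}$.*

Thus order $\log S$ parallel evaluations are necessary and sufficient for efficiency bounded away from zero, whereas ED needs a power of $S$. The rule that attains the bound is one step of contrastive divergence with a slice sampler whose proposals are drawn in advance. The proof is in Appendix A.8.

## 6 Related Work

**Contrastive estimation.** The closest work is Schröder et al. (2024), whose convergence theorem concerns the exact contrastive potential. Ma and Collins (2018) show that ranking noise-contrastive estimation becomes efficient as $M\to\infty$ in a fixed model. Lee et al. (2023) show that Gaussian noise can be exponentially inefficient in high dimension. Koehler et al. (2023) connect the efficiency of score matching to Poincaré constants, and we adopt this spectral viewpoint. The function $F_\infty$ is the Kantorovich bound, familiar from least squares (Bloomfield and Watson, 1975). The logarithmic ceiling on the information in a contrastive list is known from van den Oord et al. (2018). We refine it by the Bayes error of the list, which makes the bound survive unlimited redraws, and we show that it is attained.

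**Samplers with many proposals.** Olmin et al. (2024) identify contrastive losses with one-step contrastive divergence. For (1), the operator $I-L$ is the kernel of Tjelmeland (2004). Pozza and Zanella (2024) bound the spectral gaps of multiproposal samplers, with explicit bounds for Gaussian proposals on log-concave targets. Our upper bound in Theorem 2 uses the same conflict between step size and acceptance. Theorem 1 instead optimises over all perturbations.

**Unknown scale.** Logarithmic costs for an unknown scale arise in blind search on the integers (Dietzfelbinger et al., 2010). Rowe et al. (2004) exploit the reflections of the Gray code in unimodal optimisation. Chewi et al. (2022) determine the adaptive query complexity of rejection sampling under shape constraints. These works concern search and sampling rather than estimation.

**Slice sampling and hashing.** The sampler in Theorem 4 is a variant of the binary slice sampler of Skilling and MacKay, from the discussion of Neal (2003). Lemma 5 is a discrete analogue of a gap bound of Natarovskii et al. (2021). Reducing to level sets follows the analysis of hybrid slice samplers (Łatuszyński and Rudolf, 2024). Our random subspaces play the same role as in the leftover hash lemma (Impagliazzo et al., 1989).

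## 7 Conclusion and Limitations

For log-concave ordinal data, the best efficiency of ED is governed by the ratio $\log M/\log|\mathcal X|$. A heat equation on the path commits to one length scale and falls polynomially short of this optimum. Perturbations that cover all scales attain it.

**Limitations:** The results concern well-specified models, the offset $w=1$, and the large-sample limit. The impossibility results do not apply to perturbations tuned to the true law. They are worst-case over directions, and for $K>1$ the hard direction may involve very rare states. Theorem 1(ii) assumes independent features. Theorem 4 concerns the local efficiency of an estimating function and does not supply a convex loss.

**Outlook:** We do not know whether a loss that is convex in the energy can attain the rate of Theorem 4.

## A Proofs of the Main Results

### A.1 Three general lemmas

For positive $p$, let $\lambda(p)\le\Lambda(p)$ be the extreme eigenvalues of $L$ on functions of mean zero. Thus $\lambda(p)=\inf_f\mathcal E_p(f)/\operatorname{Var}_pf$.

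**Lemma 1.** *If $\Lambda>0$, then $F_K(\lambda)\le\inf_f\operatorname{eff}_K(p,f)\le F_K(\lambda/\Lambda)$.*

*Proof.* If $\lambda=0$, all three terms vanish. For $0<a\le1$, differentiation gives
$$F_K(a)=\min_{a\le h\le1}\frac{h^2}{(1+\rho a)h-\rho a}.$$
Let $f$ have mean zero and variance one, and let $Z\in[\lambda,\Lambda]$ follow its spectral measure. Then (2) equals $(\mathbb EZ)^2/\mathbb E[(1-\rho)Z+\rho Z^2]$. The inequality $Z^2\le(1+\lambda)Z-\lambda$ gives the first bound.

For the second, put $a=\lambda/\Lambda$ and combine the two extreme eigenfunctions. Then $Z/\Lambda$ takes values in $\{a,1\}$, with any prescribed mean $h\in[a,1]$. Since $\Lambda\le1$, the efficiency is at most $h^2/((1+\rho a)h-\rho a)$. ∎

Take $x$ uniform on $\mathcal X$, and let $\hat x(W)$ be a most likely state given $W$. Define the Bayes error $\delta=P(x\ne\hat x(W))$, and put $\bar\delta=\delta|\mathcal X|/(|\mathcal X|-1)$. If $\delta=0$, then $W$ determines $x$ and every efficiency is zero. We assume $\delta>0$ in all upper bounds.

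**Lemma 2.** *For every class $\mathcal P$ of positive laws, $e_K(\mathcal P)\le F_K\big(\inf_{p\in\mathcal P}\lambda(p)/\bar\delta\big)$.*

*Proof.* For every positive $p$,
$$\operatorname{tr}L=|\mathcal X|-\sum_W\sum_xP(W|x)\,p(x|W)\ \ge\ |\mathcal X|-\sum_W\max_xP(W|x)=|\mathcal X|\,\delta.$$
Since $L$ annihilates constants, $\Lambda(p)\ge\bar\delta$. Apply Lemma 1. ∎

The form $\mathcal E_p(f)=\sum_W\min_b\sum_xp(x)P(W|x)(f(x)-b)^2$ is continuous on the closed simplex. The uniform law on a box $A=\prod_kA_k$ is the limit, as $\tau\to\infty$, of the laws in $\mathcal L$ with energy $\tau\sum_k\operatorname{dist}(x_k,A_k)$. Writing a subscript $A$ for this uniform law, we obtain

$$\inf_{p\in\mathcal L}\lambda(p)\le\mathcal E_A(f)/\operatorname{Var}_Af\quad\text{whenever }\operatorname{Var}_Af>0.\tag{4}$$

**Lemma 3.** *For a fixed symmetric $q$ and any law $p$, put $\bar p(y)=\sum_zq(z|y)p(z)$. With $x,z$ ranging over the support of $p$,*
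$$\mathcal E_p(f)\ge\frac M2\sum_{x,y,z}\frac{q(x|y)\,q(z|y)\,p(x)\,p(z)\,(f(x)-f(z))^2}{p(x)+p(z)+(M-1)\bar p(y)}.$$
*If $q$ resamples uniformly within the cells of a partition, each of size at most $b$, then*
$$\mathcal E_p(f)\ge\frac M{M+b-1}\,\mathbb E\operatorname{Var}(f\,|\,\mathrm{cell}).\tag{5}$$

*Proof.* Put $x_0=x$ and $\Sigma=\sum_{j=0}^Mp(x_j)$. The tuple $(y,x_0,\dots,x_M)$ has probability $p(x_0)\prod_{j=0}^Mq(x_j|y)$, and
$$\operatorname{Var}(f|W)=\Sigma^{-2}\sum_{i<j}p(x_i)p(x_j)(f(x_i)-f(x_j))^2.$$
This expression is symmetric, so in its expectation we may replace the weight $p(x_0)$ by $\Sigma/(M+1)$. All $M(M+1)/2$ pairs then contribute equally. Jensen's inequality for $1/\Sigma$, applied to $x_2,\dots,x_M$, gives the first claim.

For distinct $x,z$ in a cell $A$, we have $\sum_yq(x|y)q(z|y)=1/|A|$, and the denominator is at most $p(A)(1+(M-1)/|A|)$. This gives (5). ∎

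### A.2 Proof of Theorem 1(i)

Concatenate the binary expansions of the features, each starting from its most significant bit. The states become the leaves of a binary tree of depth $n$, and every node $A$ is a box. For an internal node, let $g_A$ equal $-1$ on its child $A_0$ and $+1$ on its child $A_1$. Then $\operatorname{Var}_Ag_A=1$.

Let $x$ be uniform on $\mathcal X$, and let $\mu$ be its posterior given $W$. With $0/0=0$,

$$\sum_{A}\frac{|A|}{|\mathcal X|}\,\mathcal E_A(g_A)=\mathbb E\sum_A\frac{4\mu(A_0)\mu(A_1)}{\mu(A)},\tag{6}$$

where the sums run over internal nodes. Fix $W$ and put $\delta_W=1-\mu(\hat x)$.

A node on the path to $\hat x$ contributes at most four times the mass of its child off the path. These children partition $\mathcal X\setminus\{\hat x\}$, so the path contributes at most $4\delta_W$.

Every other node lies in the subtree of such a child $B$. The binary entropy of $s$ is at least $4s(1-s)$. By the chain rule, the subtree therefore contributes at most $\mu(B)$ times the entropy of $\mu(\cdot|B)$. This law has at most $M$ atoms, so the subtrees together contribute at most $\delta_W\log M$.

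Hence (6) is at most $\delta(4+\log M)$. The weights on its left side sum to $n$, so some box has $\mathcal E_A(g_A)\le\delta(4+\log M)/n$. Now apply (4) and Lemma 2. ∎

### A.3 Proof of Theorem 1(ii)

We first show that one suitable window retains almost all the variance. This includes directions supported far in the tails.

**Lemma 4.** *Let $p$ be positive and log-concave on $\{0,\dots,2^n-1\}$, with maximum $p_*$, and put $D=\lceil2/p_*\rceil$. Let $\nu\ge20$ be an integer. Suppose a window $(h,j)$ of width at most $\nu$ satisfies*
$$\big(h=0\ \text{ or }\ 2^h\le D/\nu\big)\qquad\text{and}\qquad\big(j=n\ \text{ or }\ 2^j\ge\nu^3D\big).$$
*Then its random partition satisfies $\mathbb E[\mathbb E(f|\mathrm{cell})^2]\le(C/\nu)\,\mathbb Ef^2$ for every $f$ of mean zero.*

*Proof.* Normalise $\mathbb Ef^2=1$, and write $x\sim z$ when $x$ and $z$ share a cell.

*The partition.* Given the shift, distinct points of one block satisfy $x\sim z$ with probability
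$$\alpha=\frac{2^{j-h}-1}{2^j-1}\ge2^{-h-1}.$$
Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So for distinct $x,z,z'$ in one block,
$$P(x\sim z'\mid x\sim z)=\frac{2^{j-h}-2}{2^j-2}\le\alpha.$$
An interval of $r$ points is split between blocks with probability at most $r2^{-j}$. It is never split if $j=n$.

*The law.* Let $x_*$ be a mode, and note that $p_*D\le3$. A point at distance $D$ from $x_*$ has mass below $p_*/2$, since otherwise $D+1$ points would have total mass above one. By concavity, every further step away from $x_*$ lowers $\log p$ by at least $1/D$. Put $T=\nu^2D$ and $B=\{x:|x-x_*|\le2T\}$. Summing a geometric series gives $p(B^c)\le C2^{-2\nu^2}$.

*The bulk.* Let $g=f1_B$. We have
$$\mathbb E\operatorname{Var}(g|\mathrm{cell})=\sum_{x<z}p(x)p(z)(g(x)-g(z))^2\ \mathbb E\frac{1_{x\sim z}}{p(\mathrm{cell}(x))}.$$
With probability at least $1-5/\nu$, the set $B$ lies in one block. Condition on such a shift, and take $x,z\in B$. If $h=0$, the last expectation is at least one. Otherwise, Jensen's inequality bounds it below by $\alpha/(2p_*+\alpha)\ge1-12/\nu$. Keeping only pairs in $B$ gives
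$$\mathbb E\operatorname{Var}(g|\mathrm{cell})\ge(1-17/\nu)\big[p(B)\,\mathbb Eg^2-(\mathbb Eg)^2\big].$$
Since $(\mathbb Eg)^2=(\mathbb Ef1_{B^c})^2\le p(B^c)$, it follows that
$$\mathbb E[\mathbb E(g|\mathrm{cell})^2]\le17/\nu+2p(B^c)\le C/\nu.$$

*The tails.* Now let $g=f1_{B^c}$. The conditional law $\mu$ on a cell has at most $2^\nu$ atoms, so $\sum\mu^{1-1/\nu}\le2$. By Cauchy–Schwarz, $(\sum\mu g)^2\le2\sum\mu^{1+1/\nu}g^2$. Therefore

$$\mathbb E[\mathbb E(g|\mathrm{cell})^2]\le2\sum_{x\notin B}p(x)f(x)^2\ \mathbb E\Big[\Big(\frac{p(x)}{p(\mathrm{cell}(x))}\Big)^{1/\nu}\Big].\tag{7}$$

Fix $x\notin B$, and consider the $T$ points at distances $T+1,\dots,2T$ from $x$ in the direction of $x_*$. Each has mass at least $2^{\nu^2}p(x)$. They all lie in the block of $x$ with probability at least $1-3/\nu$. Given such a shift, the number of them in the cell of $x$ has mean $\alpha T\ge\nu$ and variance at most $\alpha T$. By Chebyshev's inequality, this number is zero with probability at most $1/\nu$. The last expectation in (7) is thus at most $4/\nu+2^{-\nu}$.

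The lemma follows by combining the bulk and the tails with $(a+b)^2\le2a^2+2b^2$. ∎

Now fix $p\in\mathcal L$. For feature $k$, let $D$ be as in Lemma 4. Take the window in (3) with index $\lfloor(\log D)/\nu'\rfloor$, or the last window if this index is too large. Since $2^v\ge\nu^3$, this window satisfies the hypotheses of the lemma. Call it the *good window* of the feature.

The widths of the windows of feature $k$ sum to at least $n_k$, and to at most $n_k+2v(\lceil n_k/\nu'\rceil-1)\le n_k\nu/\nu'$. The circle thus has length between $n$ and $n\nu/\nu'$, so the arc fits on it. Every window has width at most $\nu$, and so is selected with probability at least
$$\pi_0=\frac{\nu'}{\nu}\cdot\frac{\log M-2\nu}{n}.$$

Condition on the selection. Let $P_k$ be conditional expectation given the cell of feature $k$, averaged over its shift and subspaces. By independence, the corresponding operator on $\mathcal X$ is $P=\bigotimes_kP_k$. Each $P_k$ fixes constants and satisfies $0\preceq P_k\preceq I$. If the good window of feature $k$ is selected, the partition of that feature is coarser than the window's own partition. Lemma 4 then gives $P_k\preceq(C/\nu)I$ on functions of mean zero.

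Write the Hoeffding decomposition $f-\mathbb Ef=\sum_{\emptyset\ne J\subseteq\{1,\dots,d\}}f_J$. Its component spaces are orthogonal and invariant under $P$. Fix one feature in each $J$. If its good window is selected, then $\langle f_J,Pf_J\rangle\le(C/\nu)\|f_J\|^2$. Otherwise we use $P\preceq I$. Averaging over the selection gives
$$\mathbb E\operatorname{Var}(f|\mathrm{cell})\ge(1-C/\nu)\,\pi_0\operatorname{Var}_pf.$$
Cells have at most $M2^{-\nu}$ states, so (5) yields
$$\lambda(p)\ge(1-2^{-\nu})(1-C/\nu)\,\pi_0\ge\Big(1-\frac{C\log\nu}{\nu}-\frac{2\nu}{\log M}\Big)\frac{\log M}n.$$
The choice of $\nu$ and Lemma 1 finish the proof. ∎

### A.4 Reduction to intervals

From now on $d=1$. For a set $A$, let $f_A$ be the average of $f$ over $A$, and put $V(A)=\sum_{x\in A}(f(x)-f_A)^2$. This quantity increases with $A$. Given $x\sim p$, draw $u$ uniformly from $(0,p(x))$. Given $u$, the state $x$ is uniform on $I_u=\{p>u\}$, which is an interval when $p\in\mathcal L$.

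**Lemma 5.** *For $p\in\mathcal L$, we have $\mathbb E\operatorname{Var}(f|u)\ge c\operatorname{Var}_pf$.*

*Proof.* Let $J_k=\{p>2^{-k}p_*\}$ for $k\ge1$. Then
$$\mathbb E\operatorname{Var}(f|u)=\int_0^{p_*}V(I_u)\,du\ge\tfrac12p_*\sum_k2^{-k}V(J_k).$$
Let $k\ge i$. If $J_i$ extends $r$ steps to one side of the mode, concavity of $\log p$ shows that $J_k$ extends at most $(k/i)(r+1)$ steps to that side. Hence
$$|J_k|\le3(k/i)|J_i|\le3(k-i+1)|J_i|.$$
Also $|J_i|(f_{J_{i+1}}-f_{J_i})^2\le V(J_{i+1})$. Telescoping the averages gives
$$N_k:=\Big(\sum_{x\in J_k}(f(x)-f_{J_1})^2\Big)^{1/2}\le C\sum_{i\le k}\sqrt{k-i+2}\;V(J_i)^{1/2}.$$
Multiply by $2^{-k/2}$ and apply Young's convolution inequality. This gives $\sum_k2^{-k}N_k^2\le C\sum_i2^{-i}V(J_i)$. Finally, $p\le2^{1-k}p_*$ on $J_k\setminus J_{k-1}$, where $J_0=\emptyset$. So $\operatorname{Var}_pf\le2p_*\sum_k2^{-k}N_k^2$. ∎

Conditioning on $u$ can only reduce the expected variance, so $\mathcal E_p(f)\ge\mathbb E\,\mathcal E_{I_u}(f)$. Lemmas 1 and 5 therefore give

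$$\mathcal E_I(f)\ge\gamma\operatorname{Var}_If\ \text{ for all intervals }I\text{ and all }f\quad\Longrightarrow\quad e_K(\mathcal L)\ge c\gamma.\tag{8}$$

For an interval $I$ of $\ell$ points, Lemma 3 gives

$$\mathcal E_I(f)\ge\frac{M}{2+M\max_yq(I|y)}\cdot\frac1\ell\sum_{x<z\text{ in }I}q^2(z|x)(f(x)-f(z))^2,\tag{9}$$

where $q^2$ is the two-step kernel. The first factor is always at least $1/3$.

### A.5 Proof of Theorem 2

Put $\sigma=\min\{\sqrt t,S\}$. For $t\ge1$, the path and the cycle satisfy

$$q_t(z|x)\le C/\sigma\ \text{ for all }x,z,\qquad q_{2t}(z|x)\ge c/\sigma\ \text{ for }|x-z|\le8\sigma.\tag{10}$$

For the first bound, the Fourier expansion gives $q_t(z|x)\le(C/S)\sum_{k\ge0}e^{-ck^2t/S^2}$. For the second, both walks are images of the continuous-time simple walk on $\mathbb Z$, under folding or reduction modulo $S$. The local limit theorem then gives the bound for $t\le S^2$. It extends to larger $t$ because the smallest entry of $q_t$ is nondecreasing in $t$.

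*Upper bound.* When $x$ is uniform, $x$ and $x_1$ are exchangeable given $W$. Hence
$$2\delta\ge P(x\ne x_1)=1-S^{-1}\operatorname{tr}e^{2tR}.$$
The eigenvalues of $-R$ lie in $[0,4]$ and have average at least one. By concavity, the right side is at least $(1-e^{-8t})/4$. So $\delta\ge c\min\{t,1\}$.

We apply (4) twice. First let $A=\mathcal X$, and let $f$ be an eigenvector of $-R$ with the smallest positive eigenvalue $\gamma\le4\pi^2/S^2$. Then
$$\mathcal E_A(f)\le\mathbb E\operatorname{Var}(f|y)=(1-e^{-2\gamma t})\operatorname{Var}_Af\le(Ct/S^2)\operatorname{Var}_Af.$$
Next let $A=\{0,1\}$, with $f(0)=-1$ and $f(1)=1$. The conditional variance is at most one, and it vanishes unless the list contains both states. Thus $\mathcal E_A(f)\le Mq_{2t}(1|0)$, which is at most $CM/\sigma$ for $t\ge1$. Lemma 2 and $F_K(a)\le4a$ now give the upper bounds for both ranges of $t$.

*Lower bound.* Let $t\ge1$, and let $I$ be an interval of $\ell$ points. If $\ell\le4\sigma$, then (9) and (10) give
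$$\mathcal E_I(f)\ge c\,\frac{M\ell/\sigma}{1+M\ell/\sigma}\operatorname{Var}_If\ge c\min\{1,M/\sigma\}\operatorname{Var}_If.$$

If $\ell>4\sigma$, cut $I$ into consecutive pieces $A_1,\dots,A_r$ with sizes in $[\sigma,4\sigma]$, so that $2\le r\le\ell/\sigma$. Put $Q=\sum_{i<r}V(A_i\cup A_{i+1})$. Each pair of points lies in at most two of these unions, so (9) and (10) give $\mathcal E_I(f)\ge cQ/\ell$. On the other hand, $(f_{A_{i+1}}-f_{A_i})^2\le2V(A_i\cup A_{i+1})/\sigma$. Therefore
$$V(I)\le\sum_iV(A_i)+\ell r\sum_{i<r}(f_{A_{i+1}}-f_{A_i})^2\le C(\ell/\sigma)^2Q,$$
and $\mathcal E_I(f)\ge c(\sigma/S)^2\operatorname{Var}_If$.

By (8), $e_K(\mathcal L)\ge c\min\{\sigma^2/S^2,M/\sigma\}$. Since $M\le S$, this minimum equals the one in the theorem.

*Complete graph.* Here $q_{2t}(1|0)=P(x\ne x_1)/(S-1)\le2\bar\delta/S$. The test with $A=\{0,1\}$ gives $e_K(\mathcal L)\le8M/S$ for every $t$. At $t=\infty$, inequality (5) and Lemma 1 give $e_K(\mathcal L)\ge M/(2S)$. ∎

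### A.6 Proof of Proposition 1

Flipping bit $k$ of the Gray code, for $0\le k<n$, reflects $x$ within its dyadic block of length $2^{k+1}$. Two perturbation steps flip each bit with a probability in $[1/(2n),1/n]$. So $q^2(z|x)\ge c/n$ across every edge of the hypercube.

Let $G(I)$ be the sum of $(f(x)-f(z))^2$ over the edges inside an interval $I$ with $|I|\ge2$. By (8) and (9), it suffices to prove $V(I)\le CG(I)$.

Split $I$ at the midpoint of the smallest dyadic block containing it, and let $I'$ be the longer part. Reflection in this block matches $I\setminus I'$ injectively into $I'$ along edges. Let $Q$ be the longest dyadic block in $I'$ that touches the midpoint. If $I'\ne Q$, then $I'\setminus Q$ lies in the sibling of $Q$, and reflection in their parent matches it injectively into $Q$.

The block $Q$ is a subcube of the code, so the Poincaré inequality of the hypercube gives $V(Q)\le G(I)/2$. If $A'$ is matched injectively into $A$ along edges inside $I$, then
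$$\sum_{A\cup A'}(f-f_Q)^2\le3\sum_A(f-f_Q)^2+2G(I).$$
Applying this twice gives $V(I)\le13\,G(I)$. ∎

### A.7 Proof of Theorem 3

The claim about the uniform perturbation follows from (5) with one cell, together with Lemma 1.

For the upper bound, let $p$ put mass $1-\eta$ on a state $z$ and spread the rest evenly. For small $\eta$, this law lies in $\mathcal U$. Take $f=1_{x\ne z}$, which has variance $\eta(1-\eta)$. Its conditional variance is at most $P(x\ne z|W)$, and it vanishes unless $z$ is in the list. Letting $\eta\to0$ gives
$$\inf_{p\in\mathcal U}\lambda(p)\le\frac1{S-1}\sum_{x\ne z}P(z\text{ is in the list}\mid x).$$
Averaged over $z$, the right side is $\mathbb E(N_W-1)/(S-1)$, where $x$ is uniform and $N_W$ is the number of distinct states in the list. Each of these states has posterior mass at least $1/(M+1)$. Hence $\mathbb E(N_W-1)\le(M+1)\delta$. It follows that $\inf_{\mathcal U}\lambda\le\bar\delta(M+1)/S$, and Lemma 2 applies. ∎

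### A.8 Proof of Theorem 4

*Upper bound.* Fix an unbiased rule and put $\eta=2M/(n-1)$. We may assume $\eta\le1/2$.

Two states lie in different quarters of a common dyadic block for at most two of the $n-1$ block lengths $4,8,\dots,S$. Average over these lengths and over a uniform $x$. This yields a dyadic block $B$ such that, for $x$ uniform on $B$, some query falls in another quarter of $B$ with probability at most $\eta$. Let $A_1$ and $A_2$ be the first two quarters of $B$, and let $A_3$ be its second half.

Consider four models, labelled $(1|2)$, $(2|3)$, $(12|3)$ and $(1|23)$. In each, $I$ is the union of the listed pieces. The direction $f$ equals $-1$ on the pieces before the bar, $+1$ on those after it, and $0$ outside $I$. The energy is the convex function
$$U(x)=\tau\max\{\operatorname{dist}(x,I),\ S\operatorname{dist}(x,B)\}.$$
Choose one $\tau$ so large that $p(I^c)\le\eta$ in all four models. The four pairs $(U,f)$ agree outside $B$. In each model, $\operatorname{Var}_pf\ge c$, and $p$ is constant on $I$ with value between $1/(2|B|)$ and $2/|B|$.

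Let $G$ be the event that $x\in I$ and every query lies either in the piece containing $x$ or outside $B$. Then $P(G^c)\le5\eta$. On $G$, for $x\in A_i$, the values read depend on the model only through the sign of $f$ on $A_i$. We may therefore define $\alpha_i$ and $\beta_i$ as the value of
$$|B|^{-1}\sum_{x\in A_i}\mathbb E[\psi1_G\mid x]$$
when that sign is $-1$ and $+1$, respectively.

Let $N$ be the largest of the four values of $(\mathbb E\psi^2)^{1/2}$. By unbiasedness and Cauchy–Schwarz, $|\mathbb E\psi1_G|\le\sqrt{5\eta}\,N$ in each model. So each of the sums
$$\alpha_1+\beta_2,\qquad\alpha_2+\beta_3,\qquad\alpha_1+\alpha_2+\beta_3,\qquad\alpha_1+\beta_2+\beta_3$$
has absolute value at most $C\sqrt\eta\,N$. Taking differences bounds $\alpha_1$ and $\beta_3$, and then $\beta_2$ and $\alpha_2$, by $C\sqrt\eta\,N$. The contribution of $G^c$ to $\mathbb E[\psi f(x)]$ obeys the same bound. Hence $|\mathbb E[\psi f(x)]|\le C\sqrt\eta\,N$ in all four models. In the model that attains $N$, the efficiency is at most $C\eta$.

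*Lower bound.* Divide $\{1,\dots,n\}$ into $r=\lceil n/M\rceil$ groups of at most $M$ consecutive integers, and choose one group uniformly. Draw a uniform cyclic shift, and let $B_k(x)$ be the shifted dyadic block of length $2^k$ that contains $x$. For each $k$ in the group, query an independent uniform point $z_k\in B_k(x)$.

After reading the energies, draw $u$ uniformly from $(0,p(x))$. Let $x'=z_k$ for the largest $k$ with $p(z_k)>u$, and let $x'=x$ if there is none. This step needs only energy differences. Return $\psi=f(x)-f(x')$.

Condition on $u$, the group and the shift. Then $x$ is uniform on $I=I_u$, and for distinct $x,z\in I$,
$$P(x'=z\mid x)=\sum_k1_{z\in B_k(x)}\,2^{-k}\prod_{i>k}\big(1-2^{-i}|I\cap B_i(x)|\big),$$
where $k$ and $i$ range over the group. This is symmetric in $x$ and $z$ because the blocks are nested. So $(x,x')$ is exchangeable, which gives $\mathbb E\psi=0$ and $\mathbb E[\psi f(x)]=\mathbb E\psi^2/2$. The efficiency is therefore $\mathbb E\psi^2/(4\operatorname{Var}_pf)$.

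Now condition on $u$ alone. Put $\ell=|I|$ and $k=\min\{n,\lceil\log(2\ell)\rceil\}$, so that $2^{-k}\ge1/(4\ell)$. The group contains $k$ with probability $1/r$. Two points of the interval $I$ share a block of length $2^k$ with probability at least $1/2$. If $k<n$, the product above is at least $1-\ell2^{-k}\ge1/2$, and if $k=n$ it is empty. Thus
$$P(x'=z\mid x,u)\ge\frac1{16r\ell},\qquad\text{and so}\qquad\mathbb E[\psi^2\mid u]\ge\frac{\operatorname{Var}(f|u)}{8r}.$$
By Lemma 5, the efficiency is at least $c/r\ge(c/2)\min\{1,M/n\}$. ∎
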